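# Learning Limit-Average Automata from Preferences: Polynomial Time with Compressed Queries, Quasi-Polynomial Time Without

Claude

*Autonomous unpublished manuscript*

## Abstract

We present LARGO, an active learner for deterministic quantitative automata that value an infinite sequence by its long-run average weight. The teacher compares ultimately periodic sequences, reports ties exactly, and rejects a hypothesis by exhibiting a wrongly ordered pair. It never has to reveal a number. Suppose the target has $n$ states over an alphabet $\Sigma$ and counterexamples have size at most $m$. If queries may be written as straight-line programs, LARGO reaches an accepted hypothesis in deterministic time $\mathrm{poly}(n,|\Sigma|,m)$. If every sequence must be written out, it takes expected time $(n|\Sigma|m)^{O(\log^2 n)}$. Neither bound depends on the weights, which may be arbitrary reals. When the teacher accepts only correct hypotheses, the output is a smallest automaton inducing the teacher's order. The second bound rests on a strategy for keeping words injective on a set of states that the learner cannot observe.

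## 1 Introduction

An agent with a continuing task is commonly judged by its long-run average reward. When reward depends on history, the objective is a deterministic quantitative automaton (DQA) with the limit-average valuation [Chatterjee *et al.*, 2008]. A designer may be able to say which of two routines is better without being able to supply the states or weights of this automaton.

QUINTIC [Hsiung *et al.*, 2024] showed that DQAs over finite sequences can be learned from preferences over aggregated weights. It guesses which unknown labels are equal and backtracks when a guess fails. Its query bounds are exponential in the number of states and grow with the set of possible labels. This leaves a basic question: can aggregated preferences reveal an automaton efficiently when nothing is known about its weights?

We study this question for the limit-average valuation, where there are two obstacles. First, a comparison reveals only a sign, so a large weight can hide a small one. Second, a long-run average can forget the state from which it started. For example, the frequency of $aa$ in a sequence is unaffected by any prefix, so an $L^*$ table sees one state. Yet $a^\omega$, $b^\omega$ and $(ab)^\omega$ have values $1$, $0$ and $0$, which no one-state automaton produces.

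LARGO (**L**imit-**A**verage **R**econstruction **G**uided by **O**rder) exchanges pieces of a repeated routine and asks whether the teacher is indifferent to the exchange. Such a test is exact at every scale, provided that the pieces are separated by a suitable *closing word*. A reset word would serve, but the target may have none, or may hide it behind a password. We show that a weaker injectivity property suffices, and that it can be achieved without observing any state.

Our results are: (a) a polynomial-time learner using compressed queries; (b) a quasi-polynomial-time learner using explicit queries; (c) polynomial-time minimization for rational weights; and (d) consequences, using compressed queries, for learning from sampled pairs and for learning summation automata up to a bounded additive error.

## 2 Related Work

**Learning from Preferences.** Shah *et al.* [2023] combine preferences with membership queries. REMAP [Hsiung *et al.*, 2025] learns Moore machines with polynomially many queries, and Rahmani and Fu [2025] infer preference automata from samples. In these models a sequence is ranked by the state in which it ends. QUINTIC handles sums, products and discounted sums, and its equivalence queries test numerical equality. Our ordinal queries test the order-respecting equivalence defined by Hsiung *et al.* [2025].

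**Learning over Infinite Sequences.** Methods for weighted automata over fields [Balle and Mohri, 2015] use values of finite sequences. For infinite sequences, the failure of prefixes to identify states is familiar from the Boolean setting [Maler and Pnueli, 1995]. The closest work is by Michaliszyn and Otop. They learn limit-average automata up to a set of measure zero from expectation queries [2019]. They also learn them exactly with additional syntactic queries, and minimize them among structurally similar automata [2021]. LARGO needs neither numerical nor syntactic answers, and its minimization has no structural restriction.

**Borrowed Techniques.** Our tables follow Angluin [1987], with the binary search of Rivest and Schapire [1993]. Learning weights by cutting planes follows Maass and Turán [1994]. The recursion in Lemma 4 is of the kind used for collapsing words [Sauer and Stone, 1991], and greedy merging of states is standard [Eppstein, 1990]. Appendix A combines a Borůvka-style contraction with the determinant of the matrix-forest theorem [Chebotarev and Agaev, 2002]. Its reuse of a few random words at each level resembles the generator of Nisan [1992].

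## 3 Problem Formulation

A DQA is a tuple $\langle Q,q_0,\Sigma,\delta,w\rangle$ with a total transition function $\delta$ and weights $w:Q\times\Sigma\to\mathbb R$. State labels $L$ are the special case $w(q,a)=L(\delta(q,a))$. We write $qx$ for the state reached from $q$ on the word $x$, and $w(q,x)$ for the total weight of that run.

A *lasso* is a sequence $\alpha=xv^\omega$ with $v$ nonempty. Its value is the mean weight of the cycle that its run eventually repeats. The target has at most $n\ge2$ states and value function $\mathcal V$. Hypotheses are DQAs with rational weights.

A word is *explicit* if it is written out. It is *compressed* if it is given by a straight-line program, a list of definitions each of which is a letter or a concatenation of earlier words. Its *size* is the length of its description.

**Definition 1** (Preference Query). *For lassos $\alpha,\beta$, the teacher returns the sign of $\mathcal V(\alpha)-\mathcal V(\beta)$. Sign zero is a* tie.

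**Definition 2** (Equivalence Query). *The teacher accepts a hypothesis or returns a counterexample of size at most $m$. Under* ordinal *feedback, this is a pair of lassos that the hypothesis and $\mathcal V$ compare differently. Under* strong *feedback, it is a wrongly valued lasso together with its true value.*

The teacher is *exact* if it accepts only when no counterexample of any size exists. Our time bounds do not require this. They also cover a teacher that checks only lassos of size at most $m$, which matters because an order defined by irrational weights may have no rational representation. The learner does not know $n$. We treat $m$ as known, since a guess can be doubled whenever it is exceeded.

### 3.1 Preliminaries

We use two published results.

**Traversal words** [Reingold *et al.*, 2006]. Given $N$ and $k$, one can compute in time $\mathrm{poly}(N,k)$ a word over $k$ letters with the following property. Whenever the letters permute a set of at most $N$ points, the prefixes of the word carry each point to every point of its orbit. This is a universal traversal sequence for consistently labelled regular digraphs.

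**The ellipsoid method** [Grötschel *et al.*, 1988, Section 6.4]. Suppose a nonempty polyhedron in $\mathbb R^d$ is defined by inequalities of bit length at most $\ell$. Given an oracle that confirms membership or returns a violated inequality, a point of the polyhedron can be found in time $\mathrm{poly}(d,\ell)$.

On compressed words, we use the standard polynomial-time routines for taking powers, prefixes and suffixes, running an automaton, and counting the transitions used.

## 4 LARGO

LARGO first groups prefixes by their effect on long-run values. It then splits these groups using exchange tests. It maintains a guess $N$ for $n$.

### Residuals and Conflicts

The learner keeps a set of test lassos and a set of *access words*, initially $\{\varepsilon\}$. Words $x,x'$ agree if $x\alpha$ and $x'\alpha$ tie for every test $\alpha$. If a one-letter extension of an access word agrees with no access word, it becomes one. Otherwise it defines a transition to the access word with which it agrees. The resulting unweighted automaton $\mathcal R$ has at most $n$ states, because its access words reach distinct target states.

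A *conflict* is a triple $(x,x',\alpha)$ such that $x,x'$ reach the same state of $\mathcal R$ but $x\alpha,x'\alpha$ do not tie.

**Lemma 1.** *A conflict yields a new state of $\mathcal R$ in time polynomial in the sizes of the conflict and the table.*

*Proof.* For one of the two words, say $x$, replacing it by its access word changes the value of $x\alpha$. Replace successively longer prefixes of $x$ by their access words. Binary search finds consecutive replacements with different values. These have the form $ua\beta$ and $u'\beta$, where $u\xrightarrow{a}u'$ is a transition. After $\beta$ is added as a test, $ua$ agrees with no access word. ∎

### From Preferences to Identities

A *component* is a strongly connected component of $\mathcal R$ containing a cycle. In each component fix a base state $c$ with access word $u$. For each of its states $d$, fix a shortest nonempty word $r_d$ leading from $d$ to $c$.

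A *path* is a word whose run from $c$ stays in the component. A *loop* is a path ending at $c$. Each component is given a loop $z$ as its closing word. For a path $x$ ending at $d$, define
$$\bar x=xr_d,\qquad [x]=\bar xz,\qquad g(x)=|[x]|\cdot\mathcal V(uz[x]^\omega).$$

An identity $\sum_i g(x_i)=\sum_j g(x'_j)$, with repetitions allowed, is *balanced* if the words $y=\prod_i[x_i]$ and $y'=\prod_j[x'_j]$ have equal length. The learner *tests* it by asking whether $uzy^\omega$ and $uzy'^\omega$ tie. The paths occurring in a test are *recorded*. A test may mislead if $z$ is unsuitable.

### Epochs

An epoch starts with fresh tables and keeps $\mathcal R$ and the closing words fixed. It ends at once if a hypothesis is accepted or a conflict is found.

**Building a skeleton.** Each component has a *basis* of paths, initially $\{\varepsilon\}$. Each of its states $d$ has a suffix set $E_d$, initially $\{\varepsilon\}$. Paths $x,x'$ ending at $d$ *match* if the tests confirm
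$$g(xy)+g(x')=g(x'y)+g(x)\qquad\text{for all }y\in E_d. \tag{1}$$
For each basis path $x$ and letter $a$ such that $xa$ is a path, draw a transition $x\xrightarrow{a}x'$ to a basis path matching $xa$. If there is none, first add $xa$ to the basis.

States of $\mathcal R$ outside components receive one copy each. Each remaining transition goes to any copy of its destination in $\mathcal R$, and the initial state is chosen likewise. This gives the *skeleton*. Its *ideal weights*, unknown to the learner, are
$$\theta^*(x,a)=g(xa)-g(x')$$
on transitions $x\xrightarrow{a}x'$ inside components, and zero elsewhere.

**Verifying a lasso.** Unroll the lasso as $\alpha=x_0v^\omega$, where $v$ is a skeleton cycle at the basis path $x$ reached by $x_0$. Compare $\alpha$ with $uzxv^\omega$. Anything but a tie is a conflict.

Next take $y=v^i$ for each $1\le i\le N$. For a split $y=y_1y_2$, let $x_1$ be the skeleton state reached from $x$ on $y_1$, and consider
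$$g(xy)=\theta^*(x,y_1)+g(x_1y_2). \tag{2}$$
Expanding $\theta^*$ and moving negative terms across gives a balanced identity, since the lengths telescope. It is trivial for $y_1=\varepsilon$. If its test succeeds for $y_1=y$ and every $i$, the lasso is *verified*.

Otherwise binary search finds consecutive splits at which the test succeeds and then fails. Add the suffix $y_2$ of the latter split to the suffix set of the state where it starts, and rebuild the skeleton.

**Searching for weights.** The search restarts whenever the skeleton is rebuilt. It submits the skeleton with candidate weights $\theta$ and verifies every lasso that comes back.

Under strong feedback, a verified lasso gives a linear equation in $\theta$, and the learner solves the equations collected so far.

Under ordinal feedback, suppose a verified pair has skeleton cycles $v,v'$ with transition-count vectors $k,k'$. Put $\mathbf a=|v'|k-|v|k'$. According to the teacher's preference, impose $\mathbf a\cdot\theta\ge1$, $\mathbf a\cdot\theta=0$ or $\mathbf a\cdot\theta\le-1$. The current candidate violates this constraint, which is passed to the ellipsoid method. The method's final point is submitted too.

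**Failure and audit.** The epoch *fails* if any of the following happens:

- More than $N$ basis paths end at one state of $\mathcal R$.
- More than $N^3|\Sigma|$ suffixes are added.
- The equations become inconsistent, or the ellipsoid method ends or exceeds its time bound without acceptance.

After a failure, each component is audited. The *audited words* are the periods used in tests and all words $[x'][x]^k$ with $x,x'$ recorded and $0\le k<N$. Form a traversal word whose letters are the recorded words $[x]$. For each of its prefixes $p$ and each audited word $y$, compare $uzpy^\omega$ with $uzy^\omega$. Anything but a tie is a conflict.

The number and sizes of the loops $\bar x$ recorded in an epoch are bounded by some $P=\mathrm{poly}(|\mathcal R|,N,|\Sigma|,m)$. This bound does not depend on the closing words. The time for an epoch and its audit is polynomial in $P$ and the size of the closing words.

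### The Closing Game

**Definition 3** (Closing Game). *Words act on an unknown set $\Omega$ of at most $N^2$ points. In each round the learner announces a word $z$. An adversary then supplies at most $P$* challenge *words, each of size at most $P$. The learner wins the round if $xz$ is injective on $\Omega z$ for every challenge $x$.*

In LARGO, a word of the game is a tuple of loops, one per component, concatenated coordinatewise. The set $\Omega$ has one copy of $Q$ per component. A recorded path $x$ gives the challenge with $\bar x$ in its own coordinate and $\varepsilon$ elsewhere.

**Algorithm 1** LARGO

```
1: N ← 2; initialize R
2: start a new play of the closing game
3: while the strategy has rounds left do
4:     run an epoch with the strategy's next word z
5:     if a hypothesis H was accepted then return MINIMIZE(H)
6:     if the epoch failed then audit it
7:     if a conflict was found then refine R; go to line 2
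8:     give the recorded loops to the strategy as challenges
9: N ← N + 1; go to line 2
```

## 5 Theoretical Guarantees of LARGO

**Theorem 1** (Compressed Queries). *Let the target have real weights. With compressed preference queries and ordinal feedback, LARGO reaches an accepted hypothesis in deterministic time $\mathrm{poly}(n,|\Sigma|,m)$. Counterexamples may be explicit or compressed.*

**Theorem 2** (Explicit Queries). *Let the target have real weights. With explicit preference queries, explicit counterexamples and ordinal feedback, LARGO reaches an accepted hypothesis in expected time $(n|\Sigma|m)^{O(\log^2n)}$.*

For rational targets, both theorems also hold under strong feedback. The time then gains a factor polynomial in the bit length of the returned values.

**Theorem 3** (Minimalism). *Given a DQA with rational weights, one can compute in polynomial time a DQA with the same lasso values such that no DQA with the same ties has fewer states. Hence LARGO's output is minimal when the teacher is exact.*

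Theorem 3 is proved in Appendix B. For Theorems 1 and 2, we first show that winning one round is enough. Within a component, write $s=q_0uz$.

**Lemma 2.** *Suppose the recorded words $[x]$ permute a set $O\ni s$ of at most $N$ target states. Suppose also that, for each audited word $y$, the lasso $y^\omega$ has the same value from all states of $O$. Then:*

*(i) every test answers correctly whether its identity holds;*

*(ii) if recorded paths $x,x'$ end at the same state of $\mathcal R$ and $sx=sx'$, then*
$$g(x)-g(x')=w(s,x)-w(s,x').$$

*Proof.* For a product $y$ of recorded words, put $h(y)=|O|^{-1}\sum_{q\in O}w(q,y)$. Since $y$ permutes $O$, we have $h(yy')=h(y)+h(y')$. If $y$ is audited, all cycles of its permutation have the same mean weight, so
$$|y|\cdot\mathcal V(uzy^\omega)=h(y).$$
In particular, $g(x)=h([x])$. The two periods in a test have equal length, so additivity gives (i).

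For (ii), choose $k<N$ such that $[x]^{k+1}$ fixes $s$. Then $[x'][x]^k$ also fixes $s$. Both words are audited, so on each of them $h$ equals $w(s,\cdot)$. Subtract the two equalities. The runs coincide after $x$ and $x'$, which leaves (ii). ∎

**Lemma 3.** *If $N\ge n$ and the learner wins a round, that round produces acceptance or a conflict.*

*Proof.* Suppose instead that the epoch fails and the audit finds no conflict. Each recorded word $[x]$ maps $Qz$ injectively into itself, so it permutes $Qz$. Let $O$ be the orbit of $s$ under these words. The traversal word reaches all of $O$, so Lemma 2 applies. We rule out each kind of failure.

By (i) and (ii), two tested paths match whenever they end at the same state of $\mathcal R$ and lead from $s$ to the same target state. Thus at most $n$ basis paths end at each state of $\mathcal R$.

When a suffix is added, subtract the two consecutive instances of (2). The result says that the suffix violates (1) for the paths $xa$ and $x'$ of the intervening transition $x\xrightarrow{a}x'$. That transition is never drawn again. There are at most $n^3|\Sigma|$ possible transitions, which bounds the number of added suffixes.

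Now consider a verified lasso $\alpha$, with $x$ and $v$ as in its verification. For $0\le i\le N$,
$$g(xv^i)=g(x)+i\,\theta^*(x,v).$$
Choose $i<j\le N$ with $sxv^i=sxv^j$. By (ii),
$$(j-i)\,\theta^*(x,v)=w(sxv^i,v^{j-i})=(j-i)\,|v|\,\mathcal V(uzxv^\omega).$$
The last lasso ties with $\alpha$. Hence the ideal weights give every verified lasso its true value.

Under strong feedback, $\theta^*$ therefore satisfies all the equations, and each new equation raises their rank.

Under ordinal feedback, the vectors $\mathbf a$ have bit length at most some $\ell=\mathrm{poly}(N,|\Sigma|,m)$. For every integer vector of that bit length, impose the constraint dictated by the sign of $\mathbf a\cdot\theta^*$. These finitely many constraints define a polyhedron that contains a large positive multiple of $\theta^*$. Each verified counterexample supplies a violated constraint of this polyhedron, and a point inside it admits no verified counterexample. So the ellipsoid search cannot fail either. ∎

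**Lemma 4.** *A deterministic strategy wins the closing game within $N^2$ rounds, using compressed words of size $\mathrm{poly}(N,P)$.*

*Proof.* Start with $z=\varepsilon$. After challenges $x_1,\dots,x_k$, replace $z$ by $zx_1zx_2\cdots zx_kz$. This adds $\mathrm{poly}(P)$ definitions. If the round was lost, some factor $zx_iz$ has a smaller image than $z$, and so does the new word. This can happen fewer than $N^2$ times. ∎

These words may be exponentially long when written out. Appendix A proves the following replacement.

**Lemma 5.** *For $N\ge2$, a randomized strategy plays $(NP)^{O(\log N)}$ rounds with explicit words, runs in time $(NP)^{O(\log^2N)}$, and wins some round with probability at least $1-2^{-NP}$ against any adaptive adversary.*

*Proof of Theorems 1 and 2.* By Lemma 1, there are fewer than $n$ conflicts. By Lemmas 3 and 4, the compressed learner never raises $N$ above $n$. It therefore runs polynomially many epochs, each in polynomial time.

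For the explicit learner, use Lemma 5, taking $P\ge|\Sigma|m$. The plays with $N\le n$ take time $(n|\Sigma|m)^{O(\log^2n)}$ in total. For $N\ge n$, the probability of reaching $N+1$ is at most $n2^{-NP}$. Multiplying by the quasi-polynomial cost of a play and summing over $N$ preserves the bound. ∎

**Corollary 1** (Learning from Samples). *Fix any distribution on pairs of lassos of size at most $m$. From samples and compressed preference queries alone, one can find, with probability $1-\delta$, a DQA that misorders at most an $\epsilon$ fraction of pairs. The time is $\mathrm{poly}(n,|\Sigma|,m,1/\epsilon,\log(1/\delta))$.*

*Proof.* Following Angluin [1987], answer the $i$th equivalence query by checking $\lceil\epsilon^{-1}\ln(2^i/\delta)\rceil$ fresh pairs. A hypothesis with error above $\epsilon$ passes with probability at most $\delta/2^i$. ∎

The next corollary uses QUINTIC's summation preferences on finite sequences.

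**Corollary 2** (Summation up to Bounded Error). *Suppose the target has at most $N$ states and integer weights of magnitude at most $2^b$, with $N,b$ known. Let preference queries compare total weights of compressed finite words, and let equivalence queries be exact, on lassos, with strong feedback. In time $\mathrm{poly}(N,|\Sigma|,m,b)$ one can find a DQA whose total weight differs from the target's by at most a constant on all finite words.*

*Proof.* We simulate a comparison of lassos $\alpha,\beta$ whose written-out lengths are at most $L$. Comparing $xv^{2N!}$ with $xv^{N!}$ gives the sign of $\mathcal V(xv^\omega)$. So we may assume that both values have the same nonzero sign.

The two values, and their difference if it is nonzero, have magnitude at least $\gamma=(NL)^{-2}$. A prefix of length $T$ has weight within $E=O(2^bNL)$ of $T$ times the lasso's value. Put $\rho=\gamma/2^{b+1}$ and choose $T$ so that $\rho T$ is an integer and $\rho T\gamma>2E$.

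For positive values, the length-$T$ prefix of $\alpha$ beats the length-$(1+\rho)T$ prefix of $\beta$ exactly when $\mathcal V(\alpha)>\mathcal V(\beta)$. For negative values, use $(1-\rho)T$. Exchanging $\alpha$ and $\beta$ completes the comparison.

Now apply Theorem 1 with strong feedback. On every reachable cycle of the product of target and output, the two total weights agree. Their difference on finite words is therefore bounded. ∎

## 6 Limitations and Conclusion

Long-run average objectives can be learned from preferences in time that does not depend on their weights. We have not obtained polynomial time with explicit queries. A polynomial explicit strategy for the closing game would give it.

Under exact ordinal feedback, compression is necessary for time polynomial in the bit length of the target. Consider one state and three letters of weights $0,1,\lambda$. The choices $\lambda=2^{-b}$ and $\lambda=2^{-b-1}$ induce different orders, which agree on all lassos with periods shorter than $2^{b/2}$. This example forces long counterexamples, so it does not rule out an explicit bound polynomial in $m$.

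LARGO relies on exact ties, and its queries are too long for direct use with human teachers. It does not recover finite sums exactly. Nor can its guarantee extend to QUINTIC's weak feedback, which reports only that a value is wrong. All constant automata induce the same order, and each such report eliminates only one of them.

## A Explicit Closing Words

Let $\Pi=\Omega\times\Omega$, with diagonal $\Delta$, and put $\nu=N^4\ge|\Pi|$. A word $z$ wins if there is a set $D\supseteq\Delta$ such that $\Pi z\subseteq D$ and, for every challenge $x$, the word $xz$ maps $D\setminus\Delta$ into itself.

We build $z$ in $O(\log\nu)$ levels. Each level samples a few random words and uses only those words from then on. Frequent moves between pairs survive the sampling, while sufficiently rare moves disappear. Fix
$$K=8\nu^2,\qquad \eta=\frac1{200\nu^4},\qquad \Lambda=\frac{6\nu}{\eta^4}.$$

### A.1 Random Words

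Let $Y$ be a finite multiset of words and $0<\zeta\le\eta^2/\nu$. Consider the continuous-time walk on $\Pi$ that applies each word of $Y$ at rate $1$ and is killed at rate $\zeta$. Let $\xi$ be the product of the words applied before killing. The learner can sample $\xi$: at each step it stops with probability $\zeta/(\zeta+|Y|)$, and otherwise appends a uniform word of $Y$.

Define $(\mathbf Lf)(\pi)=\sum_{y\in Y}(f(\pi)-f(\pi y))$ and $G=(\zeta I+\mathbf L)^{-1}$. Let $\operatorname{hit}(\pi',\pi)$ be the probability that the walk from $\pi'$ visits $\pi$ before killing, time zero included. Since $G$ gives expected occupation times,
$$\Pr[\pi'\xi=\pi]=\zeta G(\pi',\pi),\qquad G(\pi',\pi)=\operatorname{hit}(\pi',\pi)\,G(\pi,\pi).$$

Call $\pi$ *heavy* if $\zeta G(\pi,\pi)\ge\eta/\nu$. In that case $G(\pi,\pi)\ge1/\eta$. Call a word $y$ *recurrent* if $\operatorname{hit}(\pi y,\pi)\ge1-\eta$ for every heavy $\pi$.

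**Lemma 6.** *(a) From any start, $\xi$ leads to a heavy pair with probability at least $1-\eta$.*

*(b) Every word of $Y$ is recurrent.*

*(c) The determinant $\Phi=\det(I+\mathbf L/\zeta)$ lies between $1$ and $(1+2|Y|/\zeta)^\nu$. Adding a word to $Y$ never decreases $\Phi$, and adding a non-recurrent word at least doubles it.*

*Proof.* Each pair that is not heavy is the endpoint with probability less than $\eta/\nu$. This gives (a).

The $(\pi,\pi)$ entry of $(\zeta I+\mathbf L)G=I$ gives $G(\pi,\pi)(1-\operatorname{hit}(\pi y,\pi))\le1$ for $y\in Y$. This gives (b).

Adding a word adds one edge out of each pair. In any directed multigraph, the matrix determinant lemma shows that adding an edge $\pi\to\pi'$ multiplies $\Phi$ by
$$1+G(\pi,\pi)-G(\pi',\pi)=1+G(\pi,\pi)\bigl(1-\operatorname{hit}(\pi',\pi)\bigr)\ge1.$$
For a non-recurrent word, add a witnessing edge first. Its factor is at least $2$. Finally, $\Phi=1$ when there are no edges, and the eigenvalues of $\mathbf L$ have modulus at most $2|Y|$. ∎

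### A.2 One Level

A *pool* is a list of words. Let $X$ consist of $\varepsilon$ and all challenges received so far. To draw a *child* of a pool $\mathcal P$ with first word $W_1$:

1. Let $Y$ be the multiset of words $xW$ with $x\in X$ and $W\in\mathcal P$.
2. Choose $T\in\{1,\Lambda\}$ by a fair coin, and put $\zeta=\eta^2/(2\nu T)$.
3. Sample $\xi_1,\dots,\xi_K$ independently, cutting each off after $20K|Y|/\zeta$ factors.
4. Return $\mathcal P'=(W_1\xi_1,\dots,W_1\xi_K)$.

For the analysis, let $D\supseteq\Delta$ and $H$ be disjoint subsets of $\Pi$. Call the members of $H$ *hubs*. We say that $(D,H)$ *fits* $(\mathcal P,X)$ if:

- **(F1)** every pair is sent into $H\cup D$ by some word of $\mathcal P$;
- **(F2)** $xW$ maps $D\setminus\Delta$ into itself for all $x\in X$ and $W\in\mathcal P$.

**Lemma 7.** *Suppose $(D,H)$ fits $(\mathcal P,X)$. With probability at least $1/3$, the child $\mathcal P'$ admits sets $(D',H')$ with the following properties.*

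*(a) $|H'|\le\frac56|H|$.*

*(b) Let $X'\supseteq X$ be any set such that $(D,H)$ fits $(\mathcal P,X')$ and each $xW_1$, $x\in X'$, is recurrent for the walk used in the draw. Then $(D',H')$ fits $(\mathcal P',X')$.*

*(c) If $H=\emptyset$, the first word of $\mathcal P'$ sends every pair into $D'$.*

*Proof.* We analyze uncut samples and account for cutting at the end. By (F1) and $\varepsilon\in X$, the unkilled walk reaches $H\cup D$ in expected time at most $1$ from every pair. By (F2), it never leaves $D$.

For a hub $h$, put $Z_h=(H\cup D)\setminus\{h\}$. Let $t(h)$ be the expected time for the unkilled walk from $h$ to reach $Z_h$. Because the walk keeps returning to $H\cup D$, this time is infinite only if $Z_h$ is unreachable.

Call $h$ *fast* if $t(h)\le T$, and *slow* if $t(h)\ge T\Lambda$. The intervals $(1,\Lambda)$ and $(\Lambda,\Lambda^2)$ are disjoint. So for at least one choice of $T$, at least half the hubs are fast or slow. Condition on such a choice.

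*Fast hubs.* Let the successor of a fast hub $h$ be the most likely first point of $Z_h$ visited from $h$. It has probability at least $1/\nu$. The successor graph on fast hubs has out-degree at most one and no self-loops, so it is 3-colourable. Drop its largest colour class and keep all other hubs.

The successor of a dropped hub is kept or lies in $D$. Thus each passage from a dropped hub $h$ to $Z_h$ takes expected time at most $T$, and ends at a kept hub or in $D$ with probability at least $1/\nu$. From any pair, the expected time to reach a kept hub or $D$ is therefore at most $1+\nu T\le2\nu T$. The walk gets there before killing with probability at least $1-2\nu T\zeta=1-\eta^2$.

*Slow hubs.* Fix a slow hub $h$. Let $e(\pi)$ be the probability of visiting $Z_h$ from $\pi$ before killing, and put
$$U_h=\{\pi:\ \pi\text{ is heavy and }e(\pi)\le\eta\}.$$
This set avoids $\Delta$, since $\Delta\subseteq Z_h$.

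Let $p$ be the probability that the unkilled walk from $h$ reaches $Z_h$ within the sum of two independent killing times. If $t(h)=\infty$, then $p=0$. Otherwise, the expected time to reach $Z_h$ from any pair is at most $1+t(h)$, so
$$t(h)\le 2/\zeta+(1-p)(1+t(h)).$$
Hence $p\le3/(\zeta T\Lambda)=\eta^2$. Since $\mathbb E[e(h\xi)]\le p$, Markov's inequality and Lemma 6(a) give
$$\Pr[h\xi\in U_h]\ge1-2\eta. \tag{3}$$

From a pair in $U_h$, the walk reaches $H\cup D$ before killing with probability at least $1-\eta$. It avoids $Z_h$ with probability at least $1-\eta$. It therefore visits $h$ with probability at least $1-2\eta$.

Say that $\pi'$ is *near* $h$ if $\operatorname{hit}(\pi',\pi)\ge1-\eta$ for some $\pi\in U_h$. Killing is memoryless, so (3) gives
$$\Pr[\pi'\xi\in U_h]\ge1-5\eta\qquad\text{whenever }\pi'\text{ is near }h. \tag{4}$$

*The new sets.* Let $D'$ be the union of $D$ and all $U_h$ for slow $h$. For each kept hub $h$ that is not slow, take the most likely value of $h\xi$. Let $H'$ consist of those values that lie outside $D'$. Slow hubs and at least a third of the fast hubs contribute nothing to $H'$. This proves (a).

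From any pair, $\xi$ ends in $H'\cup D'$ with probability at least $1/(2\nu)$. Indeed, the walk reaches a kept hub or $D$ with probability at least $1-\eta^2$, and from there it ends in $H'\cup D'$ with probability at least $1/\nu$.

Consider the following events.

| Event | Failure probability at most |
|---|---|
| Every pair is sent into $H'\cup D'$ by some $\xi_k$ | $\nu\exp(-4\nu)<0.02$ |
| Every $\xi_k$ sends every pair near a slow hub $h$ into $U_h$ | $5\eta K\nu^2=0.2$, by (4) |
| If $H=\emptyset$, then $\xi_1$ sends all pairs into $D$ | $\nu\eta^2<0.01$ |
| No sample is cut off | $0.05$, by Markov's inequality |

Together with the choice of $T$, they all hold with probability at least $0.72/2>1/3$. The first gives (F1) for $\mathcal P'$, and the third gives (c).

It remains to check (F2) for a word $xW_1\xi_k$ with $x\in X'$. This word is a product of words from $X'\mathcal P$, so it preserves $D\setminus\Delta$. If $\pi\in U_h$, then $\pi$ is heavy, and recurrence makes $\pi xW_1$ near $h$. The second event then gives $\pi xW_1\xi_k\in U_h$. This proves (b). ∎

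### A.3 Proof of Lemma 5

Put $J=\lceil\log_{6/5}\nu\rceil+2$ and $B=C\nu^2P$, where $C$ is a sufficiently large absolute constant. Let $\mathcal P_0=(\varepsilon)$. The strategy plays $B^J$ rounds. For $1\le j\le J$, it redraws $\mathcal P_j$ as a child of $\mathcal P_{j-1}$ every $B^{J-j}$ rounds, drawing parents first. It announces the first word of $\mathcal P_J$.

Call the lifetime of a pool $\mathcal P_j$ a *$j$-period*. For $j<J$, it consists of $B$ subperiods.

Attach $(\Delta,\Pi\setminus\Delta)$ to $\mathcal P_0$. These sets fit for every $X$. If a parent has attached sets that fit when its child is drawn, call the draw *lucky* when the event of Lemma 7 occurs, and then attach $(D',H')$ to the child. Call every other draw, whose parent has no fitting sets, lucky by convention.

Given the past, each draw is lucky with probability at least $1/3$. By the Azuma–Hoeffding inequality, every period below level $J$ has at least $B/6$ lucky subperiods, except with probability
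$$B^J\exp(-B/18)\le2^{-NP}.$$
Assume that this holds.

Take a $j$-period, $j<J$, whose attached sets fit until its end. During this period the multiset $Y=X\mathcal P_j$ only grows, and $|Y|\le K(1+PB^J)$. Call a subperiod *spoiled* if one of its challenges $x$ makes $xW_1$ non-recurrent for the walk used at the subperiod's start.

By Lemma 6(b), such an $x$ is new. By Lemma 6(c), a spoiled subperiod doubles $\Phi$ for one of the two possible values of $\zeta$. So the number of spoiled subperiods is $O(\nu J\log B)$, which is less than $B/6$ for large $C$. Some subperiod is therefore lucky and unspoiled. By Lemmas 6(b) and 7(b), its attached sets fit until its end.

Starting from the $0$-period, we obtain such a period at every level. By Lemma 7(a), no hubs remain at level $J-1$. At level $J$, the announced word $z$ sends all pairs into the attached set $D$, by Lemma 7(c). By (F2), each challenge $x$ of that round makes $xz$ preserve $D\setminus\Delta$. The round is won.

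There are $B^J=(NP)^{O(\log N)}$ rounds. Each level multiplies word length by at most $B^{O(J)}$. The word lengths and total time are therefore $B^{O(J^2)}=(NP)^{O(\log^2N)}$. ∎

## B Proof of Theorem 3

Let $\mathcal A$ be the given DQA, with unreachable states removed. Call two states equivalent if they give the same value to every lasso. This holds exactly when every cycle reachable from their pair in $\mathcal A\times\mathcal A$ has zero weight difference, which can be checked in polynomial time. Let $\mathcal R$ be the quotient automaton. It is determined by the ties of $\mathcal A$ and has no conflicts.

Fix a component with base $c$, and let $Q_c$ be the states in class $c$. Call a loop $z$ *admissible* if no loop merges two distinct states of $Q_cz$. To compute one, repeatedly append a shortest loop that merges two states of the current image, found by search in $\mathcal A\times\mathcal A$. Concatenating loops on either side preserves admissibility.

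For admissible $z$, every word $yz$ with $y$ a loop permutes $O=Q_cz$, and all states of $O$ are equivalent. Thus Lemma 2 holds with all paths recorded and all products audited.

Write $x\approx x'$ if the paths $x,x'$ end at the same state of $\mathcal R$ and satisfy (1) for every continuation $y$ inside the component. This equivalence is preserved by appending a letter that stays in the component. By Lemma 2(ii), $sx=sx'$ implies $x\approx x'$. So the number of classes is at most the number of states of $\mathcal A$ above the component.

By the same lemma, $g(xa)-g(x)$ depends only on $sx$ and $a$. The classes of $\approx$ are thus the states of the minimal Mealy machine with these outputs, and partition refinement computes them in polynomial time.

Use one representative per class as the basis of a skeleton, with its ideal weights. Every instance of (2) holds, by telescoping (1). The calculation in Lemma 3 shows that the resulting DQA $\mathcal B$ agrees with $\mathcal A$ on all lassos.

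Finally, let $\mathcal A'$ have the same ties as $\mathcal A$. It has the same quotient $\mathcal R$. If $z'$ is admissible for $\mathcal A'$, then $zz'z$ is admissible for both automata. In $\mathcal A$, replacing $z$ by $zz'z$ adds the constant $h(z'z)$ to $g$, where $h$ is the additive function from Lemma 2. This leaves $\approx$ unchanged.

With the closing word $zz'z$, Lemma 2(i) expresses $\approx$ through ties alone. So $\mathcal A$ and $\mathcal A'$ define the same relation. Hence $\mathcal A'$ has at least as many states as $\mathcal B$ above each component. Above every other state of $\mathcal R$, the automaton $\mathcal B$ has exactly one state and $\mathcal A'$ has at least one. Summing proves that $\mathcal B$ is minimal. ∎
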